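\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ks}{\kappa_{\mathrm s}}
\newcommand{\kg}{\kappa_{\mathrm g}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp Condition Number Thresholds for Sampling\\ from the Sparse Probability Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

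\begin{document}
\maketitle

\begin{abstract}
Samplers for the probability simplex behave badly under a sparse Dirichlet prior, one with parameter $\alpha<1$. Baker et al.\ (2018) attributed this to discretization error at the boundary, and removed that error for conjugate targets. We determine how far any such remedy can extend. Suppose that the negative log-likelihood is smooth and strongly convex on $\R^d$ with condition number $\kappa$, and is accessed through its values and gradients. For each fixed $\alpha\in(0,1)$ we give a one-dimensional variational formula for a sharp threshold $\ks(\alpha)$. If $\kappa\le\ks$, the posterior can be sampled at polynomial cost. If $\kappa>\ks$, every algorithm needs $e^{\Omega(d)}$ evaluations in the worst case. Gaussian likelihoods have a second, strictly larger threshold $\kg(\alpha)$, at which sampling changes from polynomial to NP-hard. This is also the threshold for mixture weights with latent labels, when likelihood ratios are bounded and the observed information is large. As $\alpha\to0$ we have $\ks-1=\alpha^{1+o(1)}$ and $\kg-1\sim2/\log(1/\alpha)$. For general product priors with a smooth positive density, we show that a single threshold separates a dimension-free Poincar\'e inequality from exponential query complexity.
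\end{abstract}

\section{Introduction}

Mixture, topic and network models all contain parameters that lie in the probability simplex. In large models most coordinates of such a parameter are expected to be near zero, and this is usually expressed by a Dirichlet prior with parameter $\alpha<1$. The prior density is then unbounded on every face of the simplex, which makes the posterior difficult to explore with gradient-based samplers.

Several methods address this by changing how the dynamics are simulated. \citet{Patterson2013} use a Riemannian metric, and \citet{Hsieh2018} use a mirror map. \citet{Baker2018} argue that the error near the boundary is dominated by time discretization. They represent the Dirichlet vector by gamma variables and move these by exact transitions of the Cox-Ingersoll-Ross (CIR) process. \citet{Barile2024} add control variates to their method. The exact transitions are available because, given the labels of the observations, the target is a product of gamma distributions.

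This leaves a basic question. Suppose the singular prior is handled exactly, and the likelihood is not conjugate but is smooth, log-concave and well conditioned. Does sparsity still make sampling hard? For $\alpha\ge1$ the posterior is log-concave, and it can be sampled in polynomial time whatever the condition number \citep{Lovasz2007}.

We answer the question, in the worst case over such likelihoods, for every $\alpha<1$. There is a finite constant $\ks(\alpha)$ such that condition numbers up to and including $\ks$ allow sampling at polynomial cost, using a Markov chain with no discretization error. Any larger condition number forces exponentially many likelihood evaluations. This lower bound is unconditional, and the algorithm may perform arbitrary computations with the prior. Gaussian likelihoods are not the worst case. They have their own sharp threshold $\kg(\alpha)>\ks(\alpha)$, beyond which sampling is NP-hard. The first threshold is set by the \emph{Poincar\'e constants} of a family of distributions on the half-line, and the second by the \emph{variances} of the same family. We also show that $\kg$ is the threshold for the Dirichlet-categorical model of \citet{Baker2018} with latent labels, when likelihood ratios are bounded and the dataset is large.

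The closest earlier results concern quadratic interactions. For Ising models, a spectral condition gives rapid mixing \citep{Bauerschmidt2019,Eldan2022}. \citet{Kunisky2024} gave evidence that this condition is optimal, and \citet{Galanis2024} proved NP-hardness beyond it. Sufficient conditions of the same type are known for linear regression with non-log-concave priors \citep{Montanari2024,Bruna2024}, while \citet{Kumar2025} treat spike-and-slab priors under assumptions on the design and the data. Our Gaussian upper bound uses the decomposition of \citet{Bauerschmidt2019}, and our reduction adapts the mean-field blocks of \citet{Galanis2024}. On the simplex, \citet{Sontag2011} proved hardness when $\alpha$ shrinks with the size of the instance.

For non-quadratic interactions, \citet{Helffer1999} and \citet{Ledoux2001} showed how one-dimensional inequalities can imply a spectral gap in all dimensions, and we use their argument. Exponential lower bounds for general non-log-concave targets are also known, and are proved by hiding a mode \citep{Ge2018,He2025}. Our main contribution is a converse that makes these two lines of work meet. Whenever the relevant one-dimensional inequality fails, by however little, a mode can be hidden without violating the curvature bounds. To our knowledge this gives the first exact query complexity threshold for a non-log-concave prior combined with a general smooth likelihood. Proofs are in the appendices.

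\section{Sampling on the Probability Simplex}

\subsection{Posteriors and Condition Numbers}

Fix $\alpha\in(0,1)$. For $0<m\le L$, let $\cV(m,L)$ be the set of $C^2$ functions $V:\R^d\to\R$ with
\[
 mI\preceq\nabla^2V\preceq LI\quad\text{everywhere}.
\]
We regard $V$ as a negative log-likelihood, and call $\kappa=L/m$ its condition number. The likelihood is \emph{Gaussian} if $V$ is quadratic. We consider two posteriors, on the simplex and on the orthant $(0,\infty)^d$ respectively:
\begin{equation}\label{eq:post}
 \bar\pi_V(d\omega)\propto e^{-V(\omega)}\,\Dir(d\omega\mid\alpha,\dots,\alpha),
 \qquad
 \pi_V(d\theta)\propto e^{-V(\theta)}\prod_{j=1}^d\theta_j^{\alpha-1}\,d\theta .
\end{equation}
The second corresponds to independent gamma priors. Their exponential factors are absorbed into $V$, which does not change its Hessian. Typically $L$ grows with the number of observations, and for \eqref{eq:post} we assume $L\ge1$.

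For a probability measure $\pi$, the spectral gap $\gap(\pi)$ is the largest $\gamma$ such that the Poincar\'e inequality $\gamma\Var_\pi f\le\int\norm{\nabla f}^2d\pi$ holds for all Lipschitz $f$.

\subsection{The Cost of Sampling}

A \emph{query} returns $V$ and $\nabla V$ at a chosen point. The algorithm knows $\alpha$, $m$ and $L$. For upper bounds we also count real arithmetic operations, elementary functions, and draws of uniform, normal and gamma variables. A sampler has \emph{polynomial cost} if it reaches total variation error $\epsilon\in(0,1/2)$ at an expected cost polynomial in $d$ and $\log\{(2+L+\norm{\nabla V(0)})/\epsilon\}$.

A Gaussian likelihood is determined by $d+1$ queries, so its difficulty can only be computational. Consider a randomized polynomial-time Turing machine that reads an instance with rational coefficients. Suppose its output can be coupled with an exact draw so that, with probability at least $1/2$, the two agree to within $d^{-4}$ in every coordinate. We say that sampling is \emph{NP-hard} if the existence of such a machine implies $\mathrm{NP}=\mathrm{RP}$.

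The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on the prior and on $\kappa$, but never on $d$.

\subsection{Two Constants for Sparse Simplex Spaces}

In one dimension, the posteriors for Gaussian likelihoods of unit curvature are
\[
 \rho_t(dx)\propto x^{\alpha-1}e^{-(x-t)^2/2}\,dx,\qquad x>0,\quad t\in\R .
\]
For large $t$ these have a spike at zero and a second mode near $t$. Define
\begin{equation}\label{eq:const}
 \lambda=\inf_t\gap(\rho_t),\qquad v=\sup_t\Var_{\rho_t}(x),\qquad
 \ks=\frac1{1-\lambda},\qquad \kg=\frac1{1-1/v}.
\end{equation}

\begin{prop}\label{prop:const}
For every $\alpha\in(0,1)$ we have $\alpha\le\lambda<1/v<1$, and hence
\[
 \frac1{1-\alpha}\le\ks<\kg<\infty .
\]
As $\alpha\to0$, $\ks-1=O(\alpha\log(1/\alpha))$ and $\kg-1\sim2/\log(1/\alpha)$.
\end{prop}

The variance reflects the distance between the two modes, which is of order $\sqrt{\log(1/\alpha)}$ when they have equal mass. The spectral gap also reflects the depth of the valley between them. This is why the two constants separate as the prior becomes sparser.

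\section{The Sampling Thresholds}

Our main result is the following. It holds on the simplex and on the orthant, as does Theorem~\ref{thm:gauss}.

\begin{thm}[Smooth likelihoods]\label{thm:smooth}
Fix $\alpha\in(0,1)$ and $\kappa\ge1$.
\begin{enumerate}[(a)]
\item If $\kappa\le\ks$, there is a sampler of polynomial cost for all $V\in\cV(L/\kappa,L)$. If $\kappa<\ks$, then on the orthant it uses $O(d^2+d\log(1/\epsilon)+\log(2+\norm{\nabla V(0)}))$ queries in expectation.
\item If $\kappa>\ks$, there is $c>0$ with the following property for all large $d$. Every randomized algorithm making at most $e^{cd}$ queries has total variation error at least $1-e^{-cd}$ for some $V\in\cV(L/\kappa,L)$, where $L$ and $\norm{\nabla V(0)}$ are bounded by a polynomial in $d$.
\end{enumerate}
\end{thm}

Part (b) remains true if a query returns all derivatives of $V$ at the chosen point. In particular, it cannot be avoided by a reparameterization, a Riemannian metric, or exact simulation of a diffusion for the prior.

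\begin{thm}[Gaussian likelihoods]\label{thm:gauss}
Fix $\alpha\in(0,1)$ and $\kappa\ge1$, and consider quadratic $V\in\cV(L/\kappa,L)$.
\begin{enumerate}[(a)]
\item If $\kappa\le\kg$, there is a sampler of polynomial cost.
\item If $\kappa>\kg$, sampling is NP-hard.
\end{enumerate}
\end{thm}

\subsection{A Sampler without Discretization Error}

Both upper bounds use the proximal sampler \citep{Lee2021,Chen2022}. This is the Gibbs sampler for a pair $(\theta,y)$ with $\theta\sim\pi_V$ and $y\mid\theta\sim N(\theta,hI)$. We implement it by placing the singular prior entirely inside the proposal. The measure $x^{\alpha-1}dx$ is homogeneous, so on the orthant we may rescale to $L=1$. Write $\theta^*$ for the minimizer of $V$ on $[0,\infty)^d$, and $x_+$ for the coordinatewise positive part.

\begin{algorithm}[H]
\caption{Proximal sampler for $\pi_V$, with $V\in\cV(m,1)$.}\label{alg:main}
\KwIn{A point $x_0$ with $\norm{x_0-\theta^*}\le1$, stepsize $h=m/(8d)$, number of iterations $M$.}
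\KwResult{The final value of $\theta$.}
Draw $\theta_j\sim\rho_{x_{0j}-\partial_jV(x_0)}$ independently for $j=1,\dots,d$\;
\For{$k=1$ \KwTo $M$}{
 Draw $y\sim N(\theta,hI)$\;
 Set $x\leftarrow(y-h\nabla V(\theta))_+$ and $w\leftarrow y-h\nabla V(x)$\;
 \Repeat{$\theta'$ is accepted}{
  Draw $\xi_j\sim\rho_{w_j/\sqrt h}$ independently, and set $\theta'\leftarrow\sqrt h\,\xi$\;
  Accept with probability $\exp\{V(x)+\nabla V(x)\cdot(\theta'-x)-V(\theta')\}$\;
 }
 Set $\theta\leftarrow\theta'$\;
}
\end{algorithm}

\begin{prop}\label{prop:alg}
The iteration in Algorithm~\ref{alg:main} leaves $\pi_V$ invariant. Each iteration uses $O(1)$ queries and $O(d)$ other operations in expectation. If $\gap(\pi_V)\ge\gamma$, the output is within $e^{Cd}(1+\gamma h)^{-M}$ of $\pi_V$ in total variation.
\end{prop}

To sample on the simplex, we add a linear term to $V$ so that a thin shell next to the simplex has inverse-polynomial probability. We normalize the draws that land in this shell and apply one further rejection step. The details are in Appendix~\ref{app:upper}.

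\subsection{Large Datasets with Latent Labels}

Suppose that each of $N$ observations has a latent label drawn from $\omega$, and that observation $i$ has known likelihood $\ell_{ij}$ under label $j$. Summing out the labels gives
\begin{equation}\label{eq:latent}
 V(\omega)=-\sum_{i=1}^N\log(\omega\cdot\ell_i).
\end{equation}
For large datasets the likelihood is nearly Gaussian on the scale of the posterior. The prior remains singular on that scale, so the Gaussian threshold applies.

\begin{cor}\label{cor:latent}
Fix $\alpha\in(0,1)$, $\kappa\ge1$ and $K\ge2$, and let $C_0$ be a sufficiently large constant. Consider the posteriors $\bar\pi_V$ given by \eqref{eq:latent} with all $\ell_{ij}\in[1/K,K]$. Assume that at every point of the simplex, the restriction of $\nabla^2V$ to $\{w:\sum_jw_j=0\}$ has eigenvalues in $[L/\kappa,L]$, where $L\ge C_0d^4\log^3(dN/\epsilon)$.

If $\kappa\le\kg$, these posteriors can be sampled to total variation error $\epsilon$ at an expected cost polynomial in $d$, $N$ and $\log(1/\epsilon)$. If $\kappa>\kg$, sampling is NP-hard for this class, with $\epsilon=1/4$.
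\end{cor}

\subsection{Extensions}

The mechanism behind Theorem~\ref{thm:smooth} applies to other priors and other constrained spaces. Let $\nu(dx)=e^{-U(x)}dx$ on an open interval $\mathbb I$, where $U$ is smooth and $\int e^{-\delta x^2}d\nu<\infty$ for all $\delta>0$. In this generality we write $\pi_V\propto e^{-V}\nu^{\otimes d}$. The gamma case is $U(x)=(1-\alpha)\log x$ on $(0,\infty)$.

We call $\nu$ \emph{$(m,L)$-stable} if
\begin{equation}\label{eq:stable}
 \int\bigl\{g'^2+(U''+m)g^2\bigr\}e^{-u}\,d\nu\ge0
\end{equation}
for all $g\in C_c^\infty(\mathbb I)$ and all $u\in C^2(\R)$ with $m\le u''\le L$. This is a one-dimensional condition, and it is preserved when $m$ increases. Let $m_c$ be the infimum of the $m\in(0,L]$ for which it holds, with $m_c=L$ if there are none.

\begin{thm}[General product priors]\label{thm:general}
Fix $\nu$ as above and $0<m\le L$.
\begin{enumerate}[(a)]
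\item If $m>m_c$, then $\gap(\pi_V)\ge m-m_c$ for every $d$ and every $V\in\cV(m,L)$.
\item If $m<m_c$, there is $c=c(\nu,m,L)>0$ such that, for all large $d$, every algorithm making at most $e^{cd}$ queries has total variation error at least $1-e^{-cd}$ for some $V\in\cV(m,L)$.
\end{enumerate}
\end{thm}

This covers, for example, Student priors and spike-and-slab priors with two normal components.

\section{Theoretical Analysis}

The first step passes from one dimension to $d$ dimensions with no loss in the constant. It follows the method of \citet{Helffer1999} and \citet{Ledoux2001}.

\begin{prop}\label{prop:gap}
If $\nu$ is $(m_0,L)$-stable and $V\in\cV(m,L)$ with $m\ge m_0$, then $\gap(\pi_V)\ge m-m_0$.
\end{prop}

The second step is the converse. Its constants may depend on $\nu$, $m$ and $L$.

\begin{prop}\label{prop:hide}
Suppose that $0<m<L$ and $\nu$ is not $(m,L)$-stable. There is $c>0$ such that, for all large $d$, there are functions $V_0,V_\sigma\in\cV(m,L)$ and closed sets $G_\sigma\subset\R^d$, indexed by $\sigma\in\{-1,1\}^d$, with the following properties.
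\begin{enumerate}[(i)]
\item $V_\sigma=V_0$ outside $G_\sigma$, and $\norm{\nabla V_\sigma(0)}=O(\sqrt d)$.
\item Each point of $\R^d$ lies in $G_\sigma$ for at most a fraction $e^{-cd}$ of the $\sigma$.
\item $\pi_{V_\sigma}(G_\sigma)\ge1-e^{-cd}$.
\end{enumerate}
\end{prop}

The construction rewards a small deviation in the statistic $d^{-1}\sum_j\sigma_j\phi(\theta_j)$. The probability lost by making the deviation is governed by the variance of $\phi$. The curvature needed to reward it is governed by the average of $\phi'^2$. A cutoff switches the reward off whenever this average is atypically large, so the curvature bounds hold at every point. Quadratic likelihoods only permit linear $\phi$, which explains why their threshold is larger.

The third step shows that for the gamma prior the worst $u$ in \eqref{eq:stable} is quadratic. It uses the fact that $U''$ is increasing.

\begin{prop}\label{prop:gamma}
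Let $\nu(dx)=x^{\alpha-1}dx$ on $(0,\infty)$, and let $0<m\le1$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\nu$ is $(m,1)$-stable;
\item \eqref{eq:stable} holds for $u_t(x)=(x-t)^2/2$, for every $t\in\R$;
\item $m\ge1-\lambda$.
\end{enumerate}
\end{prop}

This gives the spectral gaps needed by Proposition~\ref{prop:alg}.

\begin{cor}\label{cor:gap}
For the gamma prior and $V\in\cV(m,L)$, we have $\gap(\pi_V)\ge m-L/\ks$. If $V$ is quadratic, we also have $\gap(\pi_V)\ge\alpha(m-L/\kg)$.
\end{cor}

Thus, although the curvature of the negative log-prior is unbounded below, its effect is to subtract at most a fraction $1-\lambda\le1-\alpha$ of the largest curvature of the likelihood.

\section{Discussion}

For smooth, strongly log-concave likelihoods, exact treatment of a sparse prior is enough for polynomial-cost sampling up to a specific condition number. Beyond it, the obstacle is a distant mode that carries almost all of the posterior mass, and a better numerical scheme cannot find that mode. Both thresholds tend to one as the prior becomes sparser, and to infinity as $\alpha\to1$.

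The results concern worst cases, with $\alpha$ and $\kappa$ fixed as $d$ grows. They do not say that a typical dataset above the threshold is hard. Apart from Corollary~\ref{cor:latent}, they assume curvature bounds on all of $\R^d$, and none of them covers mixtures with unknown components. The upper bounds use exact gradients, and we have not optimized the polynomials. Locating the threshold for data drawn from the model remains an open problem.

\appendix

\section{Proofs}

The proofs appear in their logical order. We write $a=1-\alpha$ and $|\theta|=\sum_j\theta_j$. Integration by parts gives, for $H\in C^2$ and smooth compactly supported $g$,
\begin{equation}\label{eq:parts}
 \int(H'g-g')^2e^{-H}dx=\int(g'^2+H''g^2)e^{-H}dx .
\end{equation}
For the gamma prior it also gives
\begin{equation}\label{eq:virial}
 \E_{\pi_V}[\theta\cdot\nabla V(\theta)]=\alpha d .
\end{equation}
We use three lemmas about the gamma prior, which are proved in Appendix~\ref{app:lemmas}.

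\begin{lem}\label{lem:tilt}
Uniformly in $t\in\R$, the law $\rho_t$ can be sampled exactly at expected cost $O(1)$, and $\int(x-t_+)^2d\rho_t\le C$. For $t\ge2$ we have $\rho_t([t-1,t+1])\ge c$.
\end{lem}

\begin{lem}\label{lem:conc}
Let $V\in\cV(m,1)$ and $\Phi=V-V(\theta^*)$. Then $\Phi\ge m\norm{\theta-\theta^*}^2/2$ on the orthant, and $\E_{\pi_V}e^{\Phi/2}\le e^{Cd}$. In particular $\E_{\pi_V}\norm{\theta-\theta^*}^2\le Cd$.
\end{lem}

\begin{lem}\label{lem:embed}
Given $m,K_0,c_0>0$, there are a constant $K_1$ and a rational $\bar x>0$ such that the following holds for all large $d$. Let $V\in\cV(m,1)$ satisfy $\norm{\nabla V(0)}\le K_0\sqrt d$. Let $D\in[K_1d,2K_1d]$ be an integer, let $M\ge2$, and put $S=D\bar x+M$. Write $S\omega=(\theta,y,y_0)\in\R^d\times\R^D\times\R$ and define
\[
 \bar V(\omega)=V(\theta)+\tfrac12\norm y^2+\tfrac12(y_0-M)^2 .
\]
Then $\bar V\in\cV(mS^2,S^2)$, and the law of $\theta$ under $\bar\pi_{\bar V}$ is at most $e^{c_0d}\pi_V$.
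\end{lem}

\subsection{Proof of Proposition \ref{prop:gap}}

\begin{proof}
It suffices to prove the bound for $\pi_V$ conditioned on a box $J^d$, where $J\subset\mathbb I$ is a compact interval, and then to let $J$ increase to $\mathbb I$. On the box all densities are bounded above and below. Let $\cA$ and $\cA_0$ be the nonnegative self-adjoint operators of the form $\int\norm{\nabla f}^2$ on $H^1(J^d)$, for the measures $\pi_V$ and $\nu^{\otimes d}$ respectively. Let $\mathcal C$ be the span of the products $\prod_j\phi_j(\theta_j)$, where each $\phi_j'$ is smooth and compactly supported in the interior of $J$.

We first check that $\mathcal C$ is a core for $\cA$. When $d=1$, $\cA_0\phi=-e^U(e^{-U}\phi')'$ maps $\mathcal C$ onto the mean-zero smooth functions of compact support. These are dense among mean-zero functions in $L^2$, where $\cA_0$ has a bounded inverse. Since $\mathcal C$ contains the constants, it is a core for $\cA_0$. The same follows for all $d$, because a tensor product of cores is a core for the sum of the operators \citep[Section VIII.10]{Reed1980}. Multiplying test functions by $e^{\pm V}$ shows that $\cA$ and $\cA_0$ have the same domain, with $\cA f=\cA_0f+\nabla V\cdot\nabla f$. The graph norm of $\cA$ is therefore bounded by a multiple of that of $\cA_0$, so $\mathcal C$ is a core for $\cA$.

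For $f\in\mathcal C$ write $\cA f=\sum_j\cA_jf$, where $\cA_j=-\partial_j^2+(U'(\theta_j)+\partial_jV)\partial_j$. The function $\partial_jf$ vanishes near the two faces orthogonal to coordinate $j$, so no boundary terms arise below. All integrals are against $\pi_V$ on the box. For $j\ne k$,
\[
 \int\cA_jf\,\cA_kf=\int\partial_jf\;\partial_j\cA_kf
 =\int(\partial_j\partial_kf)^2+\int\partial_j\partial_kV\,\partial_jf\,\partial_kf .
\]
On each line in direction $j$, apply \eqref{eq:parts} and then \eqref{eq:stable}, with $g=\partial_jf$ and with $u$ the restriction of $V$. This gives
\[
 \int(\cA_jf)^2=\int\bigl\{(\partial_j^2f)^2+(U''(\theta_j)+\partial_j^2V)(\partial_jf)^2\bigr\}
 \ge\int(\partial_j^2V-m_0)(\partial_jf)^2 .
\]
Summing over $j$ and $k$,
\[
 \int(\cA f)^2\ge\int\nabla f^\top(\nabla^2V-m_0I)\nabla f\ge(m-m_0)\int f\,\cA f .
\]
This extends from the core to the domain of $\cA$. By the spectral theorem, $\cA$ has no spectrum in $(0,m-m_0)$. Its kernel consists of the constants, which proves the bound.
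\end{proof}

\subsection{Proof of Proposition \ref{prop:hide}}

\begin{proof}
\emph{A function of large variance.} Take $u$ and $g$ that violate \eqref{eq:stable}. Mollify $u$, and then take a convex combination with $(m+L)x^2/4$. If both changes are small, the violation persists because $g$ has compact support. We may therefore assume that $u$ is smooth, that $m+2\xi\le u''\le L-\xi$ for some $\xi>0$, and that \eqref{eq:stable} is still violated with $m'=m+\xi$ in place of $m$.

Let $H=U+u$, and let $\mu$ be the probability measure proportional to $e^{-H}dx$. Put $q=(u''-m')g^2$, and scale $g$ so that $\int q\,d\mu=1$. By \eqref{eq:parts}, the violation says that $\int(H'g-g')^2d\mu<1$. Define $\phi$ on $\R$ by $\phi'=(u''-m')g$ and $\int\phi\,d\mu=0$. Both $\phi$ and $q$ are smooth and bounded, with bounded derivatives. We have
\[
 \int\phi\,(H'g-g')\,d\mu=\int\phi'g\,d\mu=1 ,
\]
so the Cauchy-Schwarz inequality gives $s^2:=\int\phi^2d\mu>1$.

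\emph{The likelihoods.} Fix $b\in(s^{-2},1)$. Let $\chi:\R\to[0,1]$ be smooth, equal to one near $1$, and supported in $[0,1/b]$. Let $\Psi$ be smooth and zero on $(-\infty,1]$, with $0\le\Psi''\le b$ and $\Psi''$ compactly supported. Since $b>s^{-2}$, taking $\Psi''=b$ on a long enough interval ensures that
\begin{equation}\label{eq:gain}
 \Psi(z_0)\ge\frac{z_0^2}{2s^2}+3\qquad\text{for some }z_0>1 .
\end{equation}
For a small constant $\tau>0$, define
\[
 X_\sigma=\frac1d\sum_j\sigma_j\phi(\theta_j),\qquad
 Y=\frac1d\sum_jq(\theta_j),\qquad
 W_\sigma=d\,\tau^2\,\Psi(X_\sigma/\tau)\,\chi(Y).
\]
Set $V_0=\sum_ju(\theta_j)$, $V_\sigma=V_0-W_\sigma$ and $G_\sigma=\{X_\sigma\ge\tau\}$. The function $\Psi'$ is bounded, and so $\tau^2\Psi(X_\sigma/\tau)\le C\tau$. Each partial derivative of $W_\sigma$ is therefore $O(\tau)$, and (i) follows. Hoeffding's inequality gives (ii), with the fraction at most $\exp\{-d\tau^2/(2\norm\phi_\infty^2)\}$.

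\emph{The curvature bounds.} Put $z_j=\sigma_j\phi'(\theta_j)$ and $r_j=q'(\theta_j)$. Then
\begin{align*}
 \nabla^2W_\sigma={}&\Psi''\chi\,\frac{zz^\top}d
 +\tau\Psi'\Bigl\{\chi\diag(\sigma_j\phi''(\theta_j))+\chi'\,\frac{zr^\top+rz^\top}d\Bigr\}\\
 &+\tau^2\Psi\Bigl\{\chi'\diag(q''(\theta_j))+\chi''\,\frac{rr^\top}d\Bigr\}.
\end{align*}
All terms but the first have operator norm $O(\tau)$, uniformly in $\theta$, $\sigma$ and $d$. For the first, note that $z_j^2=q(\theta_j)(u''(\theta_j)-m')$. Hence for every $w\in\R^d$,
\[
 \frac{(z\cdot w)^2}d\le Y\sum_j(u''(\theta_j)-m')w_j^2 .
\]
The cutoff ensures that $\Psi''\chi Y\le1$. The first term therefore lies between $0$ and $\nabla^2V_0-m'I$, and
\[
 (m+\xi-C\tau)I\preceq\nabla^2V_\sigma\preceq(L-\xi+C\tau)I .
\]
So $V_\sigma\in\cV(m,L)$ when $\tau$ is small.

\emph{The hidden mode.} Let $Z_\sigma=\int e^{W_\sigma}d\mu^{\otimes d}$. Let $P$ be the product of the probability measures $(1+\sigma_j\tau z_0\phi/s^2)\mu$. Then
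\[
 \E_PX_\sigma=\tau z_0,\qquad\E_PY=1+O(\tau),\qquad
 \mathrm{KL}(P\,\|\,\mu^{\otimes d})=d\tau^2\Bigl\{\frac{z_0^2}{2s^2}+O(\tau)\Bigr\}.
\]
For small $\tau$, the function $\chi$ equals one on a fixed neighbourhood of $\E_PY$. Both $X_\sigma$ and $Y$ are bounded and have variance $O(1/d)$ under $P$. Thus $\E_PW_\sigma=d\tau^2\{\Psi(z_0)+o(1)\}$ as $d\to\infty$, uniformly in $\sigma$. By Jensen's inequality and \eqref{eq:gain},
\[
 \log Z_\sigma\ge\E_PW_\sigma-\mathrm{KL}(P\,\|\,\mu^{\otimes d})\ge d\tau^2
\]
for fixed small $\tau$ and all large $d$. Outside $G_\sigma$ we have $W_\sigma=0$, so $\pi_{V_\sigma}(G_\sigma^c)\le1/Z_\sigma\le e^{-d\tau^2}$. This is (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:gap} by letting $m_0$ decrease to $m_c$.

For (b), take the family in Proposition~\ref{prop:hide} and an algorithm making at most $T$ queries. Run it on $V_0$, and independently draw $\sigma$ uniformly. By (ii), with probability at least $1-(T+1)e^{-cd}$, all its queries and its output lie outside $G_\sigma$. On this event the run on $V_\sigma$ with the same random seed is identical, since $V_\sigma=V_0$ near every query. So for some $\sigma$, the output on $V_\sigma$ lies in $G_\sigma$ with probability at most $(T+1)e^{-cd}$. By (iii) the total variation error is at least $1-(T+2)e^{-cd}$. Replacing $c$ by $c/3$ gives the claim.
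\end{proof}

\subsection{Proof of Proposition \ref{prop:gamma}}

\begin{proof}
(i) implies (iii). Proposition~\ref{prop:gap}, with $d=1$ and $V=u_t\in\cV(1,1)$, gives $\gap(\rho_t)\ge1-m$ for all $t$.

(iii) implies (ii). Let $H=a\log x+u_t$, and let $\phi'=g$ with $\int\phi\,d\rho_t=0$. Then $\int g^2d\rho_t=\int\phi(H'g-g')\,d\rho_t$. The Cauchy-Schwarz inequality and the bound $\lambda\int\phi^2d\rho_t\le\int g^2d\rho_t$ give
\[
 \lambda\int g^2d\rho_t\le\int(H'g-g')^2d\rho_t=\int\{g'^2+(U''+1)g^2\}\,d\rho_t .
\]
This implies \eqref{eq:stable} for $u_t$ whenever $m\ge1-\lambda$.

(ii) implies (i). Put $Q(x)=m-a/x^2$ and $p_u=x^{-a}e^{-u}$. Suppose that $u''\le1$ and that $\int(g'^2+Qg^2)p_u\,dx<0$ for some $g$ supported in $[x_1,x_2]\subset(0,\infty)$. Replace $g$ by the first Dirichlet eigenfunction of this regular Sturm-Liouville problem. Then $g>0$ on $(x_1,x_2)$, $g'(x_1)>0>g'(x_2)$, and for some $\eta>0$,
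\[
 (p_ug')'=(Q+\eta)\,g\,p_u .
\]
Since $Q$ is increasing, $p_ug'$ first decreases and then possibly increases. It starts positive and ends negative, so $g'$ changes sign exactly once, at a point $x_0$.

Choose $t$ with $u_t'(x_0)=u'(x_0)$. The function $u'-u_t'$ is nonincreasing and vanishes at $x_0$, so $(u'-u_t')g'\ge0$ on $[x_1,x_2]$. Hence
\[
 -\frac{(p_{u_t}g')'}{p_{u_t}}+Qg=-\eta g-(u'-u_t')g'\le-\eta g .
\]
Multiplying by $gp_{u_t}$ and integrating gives $\int(g'^2+Qg^2)p_{u_t}\,dx<0$. After extending $g$ by zero and mollifying, this contradicts (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:const}}

\begin{proof}
\emph{The bound $\lambda\ge\alpha$.} Let $H'=x-t+a/x$, so that $\rho_t\propto e^{-H}dx$. For locally Lipschitz $r$, expanding $\int(g'-rg)^2d\rho_t\ge0$ and integrating by parts gives
\[
 \int(g'^2+H''g^2)\,d\rho_t\ge\int\Gamma g^2d\rho_t,\qquad\Gamma=H''-r'+r(H'-r).
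\]
By Proposition~\ref{prop:gamma} with $m=a$, it is enough to find, for each $t$, a function $r$ with $\Gamma\ge\alpha$.

If $t\ge1+a$, write $t=x_0+a/x_0$ with $x_0\ge1$. Put $y=xx_0$ and $r=a(x-x_0)\{1-(1+\alpha)/y\}$. Then $H'-r=\alpha(x-x_0)(1+a/y)$, and
\[
 \Gamma=\alpha+\frac{\alpha a}{y^2}\Bigl[x_0^2+(x-x_0)^2\{(y-\alpha)^2-1\}\Bigr].
\]
The expression in braces is at least $-1$. It is negative only if $y<2$, in which case $x<2x_0$ and $(x-x_0)^2\le x_0^2$. So $\Gamma\ge\alpha$.

For $t=1+a$ this $r$ is negative only on $(1,1+\alpha)$, where $H''\ge\alpha$. Hence $\max(r,0)$ also works for $t=1+a$. It works for all smaller $t$ as well, since $\Gamma$ is nonincreasing in $t$ when $r\ge0$.

\emph{The bounds $\lambda<1/v<1$.} Let $\mu(t)$ be the mean of $\rho_t$. By \eqref{eq:virial},
\begin{equation}\label{eq:var}
 \mu'(t)=\Var_{\rho_t}(x)=\alpha+\mu(t)\{t-\mu(t)\}.
\end{equation}
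As $t\to\infty$, the first two moments of $x-t$ converge to those of $N(0,1)$. This follows by dominated convergence on $x\ge t/2$, since the remaining region contributes $O(t^Ce^{-t^2/8})$. By \eqref{eq:var}, $t-\mu(t)\sim a/t$. So $\mu(t)-t$ tends to zero from below, and $\mu'(t)>1$ somewhere. The variance is at most $\alpha$ for $t\le0$, and tends to one as $t\to\infty$. Therefore $1<v<\infty$, and $v$ is attained at some $t$.

The test function $x$ gives $\lambda\le1/v$. If equality held, $x$ would be extremal in the Poincar\'e inequality for this $\rho_t$. Taking first variations, $\int\psi'd\rho_t=\lambda\Cov_{\rho_t}(x,\psi)$ for all $\psi\in C_c^\infty(0,\infty)$. This forces $H'$ to be affine, which it is not.

\emph{Small $\alpha$.} Here constants do not depend on $\alpha$. Put $\ell=\log(1/\alpha)$ and $w_t(x)=x^{\alpha-1}e^{tx-x^2/2}$. For $t\ge2$,
\[
 \int_0^1w_t\,dx\ge\frac1\alpha,\qquad\int_{t-1}^tw_t\,dx\ge c\,t^{\alpha-1}e^{t^2/2}.
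\]
Fix $\eta\in(0,1)$. At $t=\sqrt{(2-\eta)\ell}$ we have $\mu(t)\le C\alpha te^{t^2/2}\to0$. So $\mu(t)=t/2$ for some larger $t$, and \eqref{eq:var} gives $v\ge(2-\eta)\ell/4$.

For $t\le\sqrt{(2+\eta)\ell}$, equation \eqref{eq:var} bounds the variance by $\alpha+(2+\eta)\ell/4$. For larger $t$, split $\int(x-t)^2d\rho_t$ at $x=1$ and $x=t/2$. The three parts are $O(t^3e^{\ell+t-t^2/2})$, $O(t^4e^{-t^2/8})$ and $O(1)$, so the variance is bounded. Hence $v\sim\ell/2$.

Finally take $t=2\sqrt\ell$. Let $\phi$ be zero on $(0,1/t]$, one on $[2/t,\infty)$, and linear in between. Then $\int\phi'^2w_t\,dx\le e^2t^2$. For small $\alpha$, each outer interval has $w_t$-mass at least $1/(2\alpha)$, so $\int(\phi-z)^2w_t\,dx\ge1/(4\alpha)$ for every constant $z$. Thus $\lambda\le16e^2\alpha\ell$. The statements about $\ks$ and $\kg$ follow from \eqref{eq:const}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gap}}

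\begin{proof}
Rescale so that $L=1$. The first bound follows from Propositions~\ref{prop:gap} and~\ref{prop:gamma}.

For the second we use the decomposition of \citet{Bauerschmidt2019}. Write $V=\frac12\theta^\top(I-B)\theta-b\cdot\theta$ up to a constant, where $0\preceq B\preceq\beta I$ and $\beta=1-m$. We may assume $\beta v<1$. Let $z\mid\theta\sim N(B^{1/2}\theta,I)$. Given $z$, the coordinates of $\theta$ are independent with laws $\rho_{(b+B^{1/2}z)_j}$. The negative log-density of $z$ has Hessian
\[
 I-B^{1/2}\Cov(\theta\mid z)B^{1/2}\succeq(1-\beta v)I .
\]
By strong log-concavity, the law of $z$ has gap at least $1-\beta v$. Also,
\[
 \norm{\nabla_z\E[f\mid z]}^2=\norm{B^{1/2}\Cov(f,\theta\mid z)}^2\le\beta v\Var(f\mid z).
\]
The law of total variance and tensorization of the Poincar\'e inequality now give
\[
 \Var f\le\frac{\E\Var(f\mid z)}{1-\beta v}\le\frac{\E\norm{\nabla f}^2}{\lambda(1-\beta v)} .
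\]
Finally $\lambda(1-\beta v)=\lambda v(m-1/\kg)\ge\alpha(m-1/\kg)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:alg}}

\begin{proof}
The proposal density is proportional to
\[
 \exp\{-\nabla V(x)\cdot\theta'-\norm{\theta'-y}^2/(2h)\}\prod_j(\theta_j')^{\alpha-1}.
\]
The acceptance probability is at most one by convexity. For any $x$, the inner loop therefore returns an exact draw from the law of $\theta$ given $y$. This proves invariance.

The initial law is proportional to $e^{-D}\pi_V$, where
\[
 D=V(x_0)+\nabla V(x_0)\cdot(\theta-x_0)+\tfrac12\norm{\theta-x_0}^2-V(\theta)\in\bigl[0,\tfrac12\norm{\theta-x_0}^2\bigr].
\]
By Jensen's inequality and Lemma~\ref{lem:conc}, its density with respect to $\pi_V$ is at most $\exp(\E_{\pi_V}D)\le e^{Cd}$. By invariance, the same bound holds at every iteration.

The contraction estimate is that of \citet{Chen2022}, and we include a short proof. For bounded $f$, put $Tf(\theta)=\E[f(y)\mid\theta]$. Then $\nabla Tf=h^{-1}\Cov(f(y),y\mid\theta)$, so $h\norm{\nabla Tf}^2\le\Var(f\mid\theta)$. At stationarity the Poincar\'e inequality gives $\gamma h\Var Tf\le\Var f-\Var Tf$. The transition operator is $TT^*$, so its norm on mean-zero functions is at most $(1+\gamma h)^{-1}$. This proves the total variation bound.

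It remains to count proposals. Each is accepted with probability at least $\exp(-\frac12\E\norm{\theta'-x}^2)$. By Lemma~\ref{lem:tilt} this is at least $\exp(-Chd-\norm{w_+-x}^2)$. We have $\theta^*=(\theta^*-h\nabla V(\theta^*))_+$, and both the positive part and $\theta\mapsto\theta-h\nabla V(\theta)$ are nonexpansive. Hence $\norm{x-\theta^*}\le\norm{\theta-\theta^*}+\norm{y-\theta}$, and
\[
 \norm{w_+-x}^2\le h^2\norm{x-\theta}^2\le8h^2\norm{\theta-\theta^*}^2+2h^2\norm{y-\theta}^2 .
\]
The density bound and Lemma~\ref{lem:conc} give $\E\exp(m\norm{\theta-\theta^*}^2/4)\le e^{Cd}$ at every iteration. Since $8h^2\le m/4$, Jensen's inequality gives $\E\exp(8h^2\norm{\theta-\theta^*}^2)\le e^{Cdh^2}=O(1)$. The increment $y-\theta$ is an independent $N(0,hI)$ vector, and it also contributes a factor $O(1)$. So the expected number of proposals is $O(1)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:smooth}(a) and \ref{thm:gauss}(a)}\label{app:upper}

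\begin{proof}
Let $\kappa_*$ be $\ks$ or $\kg$, as appropriate. Rescale so that $V\in\cV(m,1)$ with $m=1/\kappa\ge1/\kappa_*$. The simplex becomes $\{\theta\ge0:|\theta|=S\}$ with $S=\sqrt L\ge1$. Put $G=\norm{\nabla V(0)}$. Every modification of $V$ below preserves the property of being quadratic.

\emph{The orthant.} The map $\theta\mapsto(\theta-\nabla V(\theta))_+$ contracts by a factor $1-m$, and $\norm{\theta^*}\le G/m$. So $O(\log(2+G))$ queries produce the input $x_0$. If $\kappa<\kappa_*$, Corollary~\ref{cor:gap} and Proposition~\ref{prop:alg} show that $O(d^2+d\log(1/\epsilon))$ iterations suffice.

To include $\kappa=\kappa_*$, put $V^\delta=V+\delta\norm{\theta-x_0}^2/2$ for $0<\delta\le1$. By Corollary~\ref{cor:gap},
\begin{equation}\label{eq:reg}
 \gap(\pi_{V^\delta})\ge\alpha\{m+\delta-(1+\delta)/\kappa_*\}\ge c\delta .
\end{equation}
Take $\delta=c/(d+\log(1/\epsilon))$. Draw from $\pi_{V^\delta}$, and accept with probability $\min\{1,\exp(\delta\norm{\theta-x_0}^2/2-1)\}$, which is at least $1/e$. The accepted draw has law proportional to
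\[
 \min\{1,\exp(1-\delta\norm{\theta-x_0}^2/2)\}\,\pi_V .
\]
By Lemma~\ref{lem:conc}, the minimum equals one except on a set of $\pi_V$-probability $\epsilon/4$. By \eqref{eq:reg}, Algorithm~\ref{alg:main} supplies the proposals to accuracy $c\epsilon$ at polynomial cost.

\emph{The simplex: choosing a linear term.} Put $V_t=V+t|\theta|$ and $F(t)=\pi_{V_t}(|\theta|\le S)$. The derivative of $F$ is a covariance, so by Lemma~\ref{lem:conc}, $|F'(t)|\le(\Var_{\pi_{V_t}}|\theta|)^{1/2}\le Cd$.

Let $T=C(G+S+d)$ with $C$ large. On the orthant, convexity gives $\theta\cdot\nabla V(\theta)\ge-G|\theta|$. So \eqref{eq:virial} yields $\E_{\pi_{V_T}}|\theta|\le\alpha d/(T-G)$, and $F(T)\ge0.9$. At the minimizer of $V_{-T}$ on the orthant, each partial derivative of $V$ is at least $T$. That minimizer therefore has norm at least $T-G$, and Lemma~\ref{lem:conc} gives $F(-T)\le0.1$.

Now bisect $[-T,T]$, using the orthant sampler to estimate $F$ to within $0.1$ at each midpoint. This maintains $F\le0.6$ at the left endpoint and $F\ge0.4$ at the right. After $O(\log(Td))$ steps we obtain $t$ with $F(t)\in[1/4,3/4]$. The procedure has polynomial cost and fails with probability at most $\epsilon/4$.

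\emph{A thin shell has enough mass.} From now on $\theta^*$ and $\Phi$ refer to $V_t$. Let $R=C_1(d+\log(1/\epsilon))$ and $\eta=c_1/R$, with $c_1$ small and then $C_1$ large. Consider the shell
\[
 \Omega=\{\theta>0:S\le|\theta|\le S+\eta\}.
\]
Regularize $V_t$ as in \eqref{eq:reg}, with $\delta=c/d$, and call the resulting law $\pi'$. It has gap at least $c/d$. By Lemma~\ref{lem:conc} we can arrange that $\pi'\le\frac{20}{19}\pi_{V_t}$. Each side of $\{|\theta|=S\}$ then has $\pi'$-mass at least $1/5$.

Let $f=\min\{1,(|\theta|-S)_+/\eta\}$. Then $\norm{\nabla f}^2=d/\eta^2$ on $\Omega$, and $\nabla f=0$ elsewhere. Either $\pi'(\Omega)\ge1/10$ or $\Var_{\pi'}f\ge1/50$. Applying the Poincar\'e inequality in the second case, we find in both cases that
\begin{equation}\label{eq:shell}
 \pi_{V_t}(\Omega)\ge c\,\eta^2/d^2 .
\end{equation}

\emph{Projection.} For $\theta\in\Omega$ put $\theta^\circ=S\theta/|\theta|$ and $A(\theta)=\exp\{\Phi(\theta)-\Phi(\theta^\circ)-1\}$. The measure $\prod_j\theta_j^{\alpha-1}d\theta$ is the product of a radial measure and the Dirichlet law. Also, $V_t-V$ is constant on the simplex. So under the law proportional to $\mathbf 1_\Omega A\,\pi_{V_t}$, the point $\theta/|\theta|$ has exactly the required posterior.

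Write $\Phi=g\cdot\theta+B(\theta)$ with $g=\nabla V_t(\theta^*)$. The optimality conditions give $g\ge0$ and $g\cdot\theta^*=0$. Hence $B\ge m\norm{\theta-\theta^*}^2/2$ and $\norm{\nabla B}\le\norm{\theta-\theta^*}$. On $\Omega$ we have $0\le g\cdot(\theta-\theta^\circ)\le\eta\,g\cdot\theta$ and $\norm{\theta-\theta^\circ}\le\eta$. Therefore
\[
 |\Phi(\theta)-\Phi(\theta^\circ)|\le C\eta\{1+\Phi(\theta)\}\le\frac{1+\Phi(\theta)}{4R}.
\]
It follows that $e^{-2}\le A\le1$ where $\Phi\le R$, and that $A\le e^{\Phi/4}$ throughout $\Omega$.

The sampler draws $\theta\sim\pi_{V_t}$, accepts with probability $\mathbf 1_\Omega\min(1,A)$, and returns $\theta/|\theta|$. By \eqref{eq:shell} and Lemma~\ref{lem:conc}, the acceptance rate is at least
\[
 e^{-2}\bigl(c\eta^2/d^2-e^{Cd-R/2}\bigr)\ge c/(dR)^2 .
\]
Truncating $A$ at one removes mass at most $\E[e^{\Phi/4};\Phi>R]\le e^{Cd-R/4}$. For large $C_1$ this is at most a fraction $\epsilon/4$ of the acceptance rate. It now suffices to draw each proposal to accuracy $c\epsilon/(dR)^2$, and to stop with an arbitrary output after $C(dR)^2\log(1/\epsilon)$ rejections. The total error is at most $\epsilon$, and the cost is polynomial.
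\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}(b)}

\begin{proof}
If $\kappa>\ks$, the gamma prior is not $(1/\kappa,1)$-stable, by Proposition~\ref{prop:gamma}. The argument of Appendix~\ref{app:general} gives the result on the orthant.

For the simplex, apply Lemma~\ref{lem:embed} to $V_0$ and to each $V_\sigma$. Take $M=2$, and take $c_0$ to be half the constant $c$ of Proposition~\ref{prop:hide}. The sets $\{\omega:\theta\in G_\sigma\}$ still satisfy (ii), the likelihoods still agree outside them, and they satisfy (iii) with $c/2$ in place of $c$. So the same argument applies. Every large integer can be written as $d+D+1$ with $D\in[K_1d,2K_1d]$, and this dimension is $O(d)$. Finally, $L=S^2$ and $\norm{\nabla\bar V(0)}$ are polynomial in $d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}(b)}

\begin{proof}
We use the following result of \citet{Alimonti2000}. There is $\eta>0$ such that it is NP-hard to find, in a cubic graph, a cut of size at least $1-2\eta$ times the maximum.

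\emph{A block with two phases.} Since $\kappa>\kg$, there is a rational $\beta$ with $1/v<\beta<1-1/\kappa$. Let $\Lambda$ be the log moment generating function of $\rho_0$, and let $\Lambda^*$ be its Legendre transform. We have $\Lambda(t)\le t^2/2+C$, so $\Lambda^*(x)\ge x^2/2-C$. Also $(\Lambda^*)''(\Lambda'(t))=1/\Var_{\rho_t}(x)$, which is less than $\beta$ for some $t$.

Thus $\Lambda^*(x)-\beta x^2/2$ is lower semicontinuous, grows at least quadratically, and is not convex. Its convex envelope has an affine piece that touches it at both ends. So for some $b$ and $b_0$, the function
\[
 J(x)=\Lambda^*(x)-\beta x^2/2-bx+b_0
\]
is nonnegative and has at least two zeros. Let $x_-<x_+$ be its smallest and largest zeros, and put $\Delta=x_+-x_-$. Write $\tilde x$ for the projection of $x$ onto $[x_-,x_+]$.

Let $P_n$ be the law of the mean of $n$ independent draws from $\rho_0$, reweighted by $\exp\{n(\beta x^2/2+bx)\}$ and normalized. By Cram\'er's theorem and Varadhan's lemma \citep[Theorems 2.2.3 and 4.3.1]{Dembo1998}, every neighbourhood of $x_-$ or $x_+$ has $P_n$-probability $e^{-o(n)}$. The same results give, for $0\le s<(1-\beta)/2$,
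\[
 \lim_{n\to\infty}\frac1n\log\int e^{ns(x-\tilde x)^2}dP_n=\sup_x\{s(x-\tilde x)^2-J(x)\}.
\]
The tail condition in Varadhan's lemma holds because the unweighted mean exceeds $x$ with probability at most $e^{-n(x^2/2-C)}$. The supremum is $o(s)$ as $s\to0$, since $J(x)/(x-\tilde x)^2$ is bounded away from zero outside any neighbourhood of $[x_-,x_+]$.

Fix a small $\zeta>0$, depending only on $\eta$ and $\Delta$, and put $C_\zeta=6(1+1/\zeta)$. Choose a small rational $\delta>0$ with $\beta+12\delta\le1-1/\kappa$, and then a large $n$, so that
\begin{equation}\label{eq:block}
 P_n(|x-x_\pm|<\zeta)>e^{-n\delta\zeta},\qquad
 \int e^{n\delta C_\zeta(x-\tilde x)^2}dP_n<e^{n\delta\zeta}.
\end{equation}
Keeping $x_\pm$ fixed, replace $b$ by a nearby rational so that \eqref{eq:block} still holds. None of these constants depends on the graph.

\emph{The reduction.} Take a cubic graph with $k$ vertices, edge set $E$ and maximum cut $\mathrm{OPT}\ge3k/4$. Give each vertex $i$ a block of $n$ coordinates, with mean $x_i$, so that $d=nk$. Define
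\[
 V(\theta)=\frac{\norm\theta^2}2-n\sum_i\Bigl(\frac{\beta x_i^2}2+bx_i\Bigr)-n\delta\,Q(x),\qquad
 Q(x)=\sum_{ij\in E}(x_i-x_j)^2 .
\]
Since $Q(x)\le6\norm x^2$, we have $V\in\cV(1/\kappa,1)$. Also $\norm{\nabla V(0)}=|b|\sqrt d$. Under $\pi_V$, the vector of block means has law proportional to $e^{n\delta Q}P_n^{\otimes k}$.

Let $F(x)=\Delta^{-1}\sum_{ij\in E}|\tilde x_i-\tilde x_j|$. This is the expected size of the cut obtained by thresholding $x$ at a uniform point of $[x_-,x_+]$. So trying all thresholds finds a cut of size at least $F(x)$. We have
\[
 Q(x)\le(1+\zeta)Q(\tilde x)+(1+1/\zeta)Q(x-\tilde x)\le(1+\zeta)\Delta^2F(x)+C_\zeta\norm{x-\tilde x}^2 .
\]
By \eqref{eq:block}, the event $\mathcal B=\{F\le(1-\eta)\mathrm{OPT}\}$ has unnormalized mass at most
\[
 \exp\bigl[n\delta\{(1+\zeta)(1-\eta)\Delta^2\,\mathrm{OPT}+\zeta k\}\bigr].
\]
Placing each $x_i$ within $\zeta$ of $x_-$ or $x_+$, according to an optimal cut, shows that the total mass is at least
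\[
 \exp\bigl[n\delta\{(\Delta-2\zeta)^2\,\mathrm{OPT}-\zeta k\}\bigr].
\]
For small $\zeta$ we conclude that $\pi_V(\mathcal B)\le e^{-cd}$.

An error of $O(1/d)$ in each coordinate of $\theta$ changes $F$ by $O(1)$. For large graphs, a sampler therefore yields a cut of size at least $(1-2\eta)\mathrm{OPT}$ with probability at least $1/3$. A polynomial-time sampler would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

For the simplex, apply Lemma~\ref{lem:embed} with $c_0=c/2$ and $M=d^3$. The function $\bar V$ is quadratic with rational coefficients, and $\mathcal B$ still has exponentially small probability. As $S=O(d^3)$, the permitted error in $\omega$ gives error $O(1/d)$ in $\theta$, and the same conclusion follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:latent}}

\begin{proof}
Suppose that $\kappa\le\kg$. Projected gradient descent finds, at polynomial cost, a point $x$ of the simplex with $\nabla V(x)\cdot(\omega-x)\ge-1$ for all $\omega$ in the simplex. Let $\hat V$ be the second-order Taylor polynomial of $V$ at $x$ on the affine hull of the simplex. Extend it to $\R^d$ with curvature $L$ in the normal direction, so that $\hat V\in\cV(L/\kappa,L)$.

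On the simplex, both $V$ and $\hat V$ are at least $V(x)-1+L\norm{\omega-x}^2/(2\kappa)$. The bounds on $\ell_{ij}$ give $\norm{\nabla V}_\infty=O(N)$ and $L=O(Nd)$. So both functions are at most $V(x)+1$ on the copy of the simplex shrunk towards $x$ by a factor $c/(Nd)$. The Dirichlet density is at least $\Gamma(d\alpha)/\Gamma(\alpha)^d$, so this copy has prior mass at least $e^{-Cd\log(dN)}$. Both posteriors therefore give mass at least $1-\epsilon/4$ to the ball
\[
 L\norm{\omega-x}^2\le Cd\log(dN/\epsilon).
\]
For $\sum_jw_j=0$, the third derivative of $V$ in direction $w$ is $-2\sum_i(w\cdot\ell_i/\omega\cdot\ell_i)^3$. Its absolute value is at most $2K^2\sqrt d\,L\norm w^3$. The lower bound on $L$ gives $|V-\hat V|\le1$ on the ball.

Draw from $\bar\pi_{\hat V}$ to accuracy $c\epsilon$ using Theorem~\ref{thm:gauss}(a), and accept with probability $\min(1,e^{\hat V-V-1})$. The acceptance rate is bounded below. With exact proposals, the accepted law is proportional to $\min(1,e^{V-\hat V+1})\bar\pi_V$, and the minimum equals one on the ball. The total error is at most $\epsilon$.

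Now suppose that $\kappa>\kg$. Take the simplex instances from the proof of Theorem~\ref{thm:gauss}(b), for some $\kappa'\in(\kg,\kappa)$, and write $d$ for their dimension. Their curvature is of order $d^6$. Complete the square, take an $LDL^\top$ factorization of the Hessian, and use $\sum_j\omega_j=1$ to absorb the constants into linear forms. On the simplex this gives
\[
 \bar V(\omega)=\text{const}+\sum_{l=1}^dc_l(w_l\cdot\omega)^2 ,
\]
where $c_l>0$ and $w_l$ are rational, computable in polynomial time, and polynomially bounded in magnitude.

For each $l$, include $\lfloor c_l/\delta^2\rfloor$ copies of each of the observations $\mathbf 1+\delta w_l$ and $\mathbf 1-\delta w_l$. Their contribution to \eqref{eq:latent} is
\[
 -\lfloor c_l/\delta^2\rfloor\log\{1-\delta^2(w_l\cdot\omega)^2\}.
\]
On the simplex, this function and its Hessian differ from $c_l(w_l\cdot\omega)^2$ and its Hessian by at most $\delta^2d^C$. Take $\delta$ to be a sufficiently small inverse power of $d$. Then all entries lie in $[1/2,3/2]$, $N$ is polynomial in $d$, and the curvature assumptions hold for large $d$. The posterior density is within a constant factor of that of $\bar\pi_{\bar V}$, so $\mathcal B$ remains exponentially unlikely and the reduction goes through.
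\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:tilt}}

\begin{proof}
For $t\le2$, propose from the gamma law with shape $\alpha$ and rate $3-t$, and accept with probability $e^{-(x-3)^2/2}$. This is an exact sampler. The rate is at least one, so the acceptance probability is bounded below and the second moment is bounded above.

For $t\ge2$, the function $x^{\alpha-1}e^{-(x-t)^2/2}$ has integral at least $ct^{\alpha-1}$ over $[t-1,t+1]$. It is bounded by
\[
 e^{-t^2/8}x^{\alpha-1}\mathbf 1_{\{0<x\le t/2\}}+(t/2)^{\alpha-1}e^{-(x-t)^2/2}.
\]
This envelope is proportional to a mixture of a power law and a normal law. Its integral against $1+(x-t)^2$ is at most $Ct^{\alpha-1}$. All three claims follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}

\begin{proof}
Let $g=\nabla V(\theta^*)$. The optimality conditions give $g_j\ge0$ and $g_j\theta_j^*=0$, so
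\[
 g\cdot\theta+\tfrac m2\norm{\theta-\theta^*}^2\le\Phi(\theta)\le g\cdot\theta+\tfrac12\norm{\theta-\theta^*}^2 .
\]
Consequently
\[
 \E_{\pi_V}e^{\Phi/2}\le\prod_{j=1}^d
 \frac{\int_0^\infty x^{\alpha-1}\exp\{-g_jx/2-m(x-\theta_j^*)^2/4\}\,dx}
 {\int_0^\infty x^{\alpha-1}\exp\{-g_jx-(x-\theta_j^*)^2/2\}\,dx}.
\]
If $\theta_j^*=0$, both integrals are within constant factors of $(1+g_j)^{-\alpha}$. If $g_j=0$, both are within constant factors of $(1+\theta_j^*)^{\alpha-1}$, as one sees by splitting at $\theta_j^*/2$. So each ratio is bounded. The last claim follows from Jensen's inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:embed}}

\begin{proof}
The curvature bounds are immediate. By \eqref{eq:virial} and strong convexity, $m\E\norm\theta^2\le\alpha d+K_0\sqrt d\,\E\norm\theta$ under $\pi_V$. So $\pi_V(|\theta|\le K_2d)\ge1/2$ for a constant $K_2\ge1$.

Let $f$ be the density of the sum of $D$ independent draws from $\rho_0$, and let $\tilde f$ be its convolution with $\rho_M$. The law of $\theta$ under $\bar\pi_{\bar V}$ is proportional to $\tilde f(S-|\theta|)\,\pi_V(d\theta)$. The density of $\rho_0$ is at most $Cx^{\alpha-1}e^{-x}$, so its $\lceil1/\alpha\rceil$-fold convolution is bounded. Further convolution does not increase the supremum, and hence $\tilde f\le C$.

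For a lower bound, let $\mu_0$ be the mean of $\rho_0$ and fix a small $r>0$. In polar coordinates,
\[
 f(s)=\text{const}\cdot s^{D\alpha-1}\int e^{-s^2\norm\omega^2/2}\,\Dir(d\omega),
\]
so $f(s)/s^{D\alpha-1}$ is decreasing. If $|x-\mu_0|\le r$, the interval $(x,x+2r^2)$ contains one of finitely many intervals $(ir^2,(i+1)r^2)$, with $i$ an integer. The Cram\'er rate function of $\rho_0$ is $O(r^2)$ on these intervals. So for large $D$, uniformly in such $x$,
\[
 e^{-Cr^2D}\le\int_{Dx}^{D(x+2r^2)}f(s)\,ds\le2Dr^2(1+2r^2/x)^{D\alpha}f(Dx).
\]
Thus $f(Dx)\ge e^{-C'r^2D}$ for large $D$, where $C'$ does not depend on $r$.

Choose a rational $\bar x$ within $r/2$ of $\mu_0$, and put $K_1=4K_2/r$. If $0\le s\le K_2d$ and $|y_0-M|\le1$, then $(S-s-y_0)/D$ is within $r$ of $\mu_0$. By Lemma~\ref{lem:tilt},
\[
 \tilde f(S-s)\ge c\,e^{-C'r^2D}\ge c\,e^{-8C'K_2rd}.
\]
The law of $\theta$ therefore has density at most $Ce^{8C'K_2rd}$ with respect to $\pi_V$. This is at most $e^{c_0d}$ when $r$ is small and $d$ is large.
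\end{proof}

\end{document}
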